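# Stage Complexity of Weakly Modular Maximization: Hardness and Optimal Multi-stage Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

For a monotone function with submodularity ratio $\gamma$ and supermodularity ratio $\beta$, the greedy algorithm selects $k$ of $d$ elements in $k$ stages and attains the ratio $1-e^{-\gamma}$. Its multi-stage version is only guaranteed $1-e^{-\gamma\beta}$. We ask how many stages it takes to remove $\beta$ from this guarantee. For fixed $\gamma<1$ and sufficiently large $k$ and $d/k$, the answer is $\Theta(\beta^{-1}\log(d/k))$. A new algorithm attains $1-e^{-\gamma}-\epsilon$ with this many stages, and every algorithm with polynomially many evaluations needs as many to attain any constant ratio. We also determine the number of stages needed for smaller ratios. Finally, when the output may be much larger than the target solution and $\gamma,\beta$ are small, we prove that the known convergence rate of the multi-stage greedy algorithm is optimal up to a constant factor.

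## 1 Introduction

We study the problem

$$\underset{\mathsf S\subseteq[d]}{\text{maximize}}\ F(\mathsf S)\quad\text{subject to}\quad|\mathsf S|\le k,\tag{1}$$

where $F$ is monotone and *weakly modular*. This means that the sum of the individual gains of some elements lies between $\gamma$ and $1/\beta$ times their joint gain. An important source of such functions is $\ell_0$-constrained minimization. If a loss $l$ has restricted strong convexity (RSC) and restricted smoothness (RSM), then

$$F(\mathsf S):=l(0)-\min_{\operatorname{supp}(\mathbf x)\subseteq\mathsf S}l(\mathbf x)\tag{2}$$

is weakly modular [9, 5, 18].

The greedy algorithm (Greedy) attains the ratio $1-e^{-\gamma}$ [7], but it has $k$ sequential steps. Sakaue [18] analyzed Multi-Greedy, which adds a batch of elements in each stage, and proved the ratio $1-e^{-\gamma\beta}$. If $\beta$ is all we know about weak supermodularity, this bound does not improve until the batches have fewer than $1/\beta$ elements, which takes $\beta k$ stages. Meanwhile, a single stage that picks the $k$ best singletons already attains $\gamma\beta$.

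This leaves open what additional stages are worth. Is the loss of a factor $\beta$ inherent in using few stages? If it is not, how many stages recover the guarantee of Greedy?

### 1.1 Our Contribution

We answer these questions for algorithms that may evaluate $F$ on polynomially many arbitrary sets in each stage. Proofs appear in the appendix.

**Hardness.** In Section 3 we show that, for large $k$ and $d/k$, a ratio $\alpha\ge50\beta$ requires

$$\Omega\!\left(\frac{\alpha}{\beta}\cdot\frac{\log(d/k)}{\log(25/\alpha)}\right)\tag{3}$$

stages. This holds for every $\gamma<1$, even when both ratios are bounded on the whole domain.

**Optimality of Multi-Greedy with large outputs.** Suppose that the target solution has size $k^*$ and the output may have any size $k=o(d)$. For small $\gamma$ and $\beta$, we show in Section 3 that $m$ stages cannot attain more than $1-e^{-O(\gamma\beta m)}$. Multi-Greedy attains $1-e^{-\gamma\beta m}$ with $mk^*$ elements.

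**An optimal multi-stage algorithm.** In Section 4 we present Multi-Weight, which attains $1-e^{-\gamma}-\epsilon$ for problem (1) in $O(\epsilon^{-3}\beta^{-1}\log(ed/k))$ stages. The supermodularity ratio thus affects only the number of stages. With other parameters, the algorithm matches (3) for every fixed $\gamma$.

### 1.2 Related Work

Guarantees of batch greedy selection in terms of the two ratios were proved by Sakaue [18] and by Jagalur-Mohan & Marzouk [13]. Neagu et al. [15] recently added curvature to these guarantees. They note that, with one supermodularity ratio for all sets, their bounds based on that ratio do not exceed $\gamma\beta$. They also prove a limit for algorithms that see only the gains at the current solution. Our hardness results allow arbitrary queries.

For submodular functions, $O(\log d)$ stages suffice to attain $1-1/e-\epsilon$ [2, 10], and $\Omega(\log d/\log\log d)$ stages are needed for any constant ratio [3]. A version of this lower bound holds under bounded curvature [4]. Qian & Singer [17] obtained $O(\log d)$ stages under an assumption called differential submodularity, with a smaller ratio than that of Greedy. We know of no earlier bound on the number of stages that is tight in the supermodularity ratio.

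Our proofs use several known ideas.

- Hiding linear functions behind increasing offsets goes back to Nemirovski [16], and smoothed versions appear in [8]. Adding a modular term to control curvature is used in [19, 4]. Klein & Young [14] proved lower bounds of the form width times logarithm for packing and covering algorithms.
- Our surrogate function is a discrete form of the non-oblivious gradients of [11, 21], with the weights of distorted greedy [12].
- We optimize it by multiplicative weights [1], as do several parallel algorithms [20, 6].

The main new algorithmic step uses weak supermodularity to pay for the large gains that multiplicative weights must truncate.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Sets and set functions.** All objective functions are monotone and satisfy $F(\emptyset)=0$. We write $F(\mathsf S\mid\mathsf L):=F(\mathsf S\cup\mathsf L)-F(\mathsf L)$ and abbreviate $\{j\}$ to $j$. The target $\mathsf S^*$ is a best set of size $k^*$, and $F^*:=F(\mathsf S^*)$. Unless stated otherwise, $k^*=k$. For $G\in\mathbb R^d$ we let $G(\mathsf S):=\sum_{j\in\mathsf S}G_j$. Logarithms are natural, and $x_+:=\max\{x,0\}$.

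**Submodularity and supermodularity ratios.** Given $\gamma,\beta\in(0,1]$, we call $F$ *$(\gamma,\beta)$-weakly modular* if

$$\gamma F(\mathsf S\mid\mathsf L)\le\sum_{j\in\mathsf S}F(j\mid\mathsf L)\le\beta^{-1}F(\mathsf S\mid\mathsf L)\tag{4}$$

for all disjoint $\mathsf L,\mathsf S$ of size at most $k$. If (4) holds for all disjoint sets, we call $F$ *globally* $(\gamma,\beta)$-weakly modular. Our algorithm needs only the first condition and takes $\gamma,\beta$ as input. Our hard instances satisfy the second.

**Stages.** In one stage, an algorithm submits a list of sets and receives their values. The list may depend on random bits and on the answers from earlier stages. Each iteration of Greedy or Multi-Greedy is one stage.

**RSC and RSM.** The constants $\mu_{s,t}$ and $\nu_{s,t}$ satisfy

$$\tfrac{\mu_{s,t}}2\|\mathbf y-\mathbf x\|_2^2\le l(\mathbf y)-l(\mathbf x)-\langle\nabla l(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac{\nu_{s,t}}2\|\mathbf y-\mathbf x\|_2^2$$

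whenever $\|\mathbf x\|_0,\|\mathbf y\|_0\le s$ and $\|\mathbf x-\mathbf y\|_0\le t$. We let $\mu_s:=\mu_{s,s}$, $\nu_s:=\nu_{s,s}$, and $\kappa_s:=\nu_s/\mu_s$.

### 2.2 Known Guarantees

**Proposition 1** ([18]). *Let $F$ be $(\gamma,\beta)$-weakly modular and $k^*\le k$. If Multi-Greedy selects $k$ elements in batches of size at most $k^*$, its output has value at least $(1-e^{-\gamma\beta k/k^*})F^*$.*

**Proposition 2** ([9, 18]). *The function (2) is $(\gamma,\beta)$-weakly modular with $\gamma=\mu_{2k}/\nu_{k+1,1}$ and $\beta=1/\kappa_{2k}$.*

## 3 Hardness Results

### 3.1 Main Theorem

**Theorem 1.** *Let $0<\gamma<1$ and $0<50\beta\le\alpha\le1$. Suppose that positive integers $d,k,m,Q$ satisfy*

$$\log\frac dk\ge4\log^2\frac{25}\alpha,\qquad m\le\frac{\alpha\log(d/k)}{400\,\beta\log(25/\alpha)},$$

$$k\ge\frac{36(m+2)^2}{\beta^2}\max\left\{\frac1{1-\gamma},\ \log\frac{200mQ}\alpha\right\}.$$

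*For every randomized $m$-stage algorithm for (1) that makes at most $Q$ evaluations, there is a globally $(\gamma,\beta)$-weakly modular $F$ on which the output $\mathsf S$ satisfies $\mathbb E[F(\mathsf S)]<\alpha F^*$.*

The hard function is a smoothed minimum of the counts $|\mathsf S\cap\mathsf A_t|$, plus a modular term. Each random set $\mathsf A_t$ contains the elements of a planted solution at rate $\Theta(\beta/\alpha)$ and the other elements at rate $\Theta(\beta)$. Offsets ensure that a stage reveals only one new $\mathsf A_t$. A planted element is therefore seen about once in $\alpha/\beta$ stages. It must be seen about $\log(d/k)/\log(25/\alpha)$ times before it stands out.

**Discussion.** The assumption $\gamma<1$ is necessary. For submodular functions, $O(\log d)$ stages give a constant ratio whatever $\beta$ is [2, 10]. Theorem 1 shows that any fixed departure from submodularity multiplies this cost by $1/\beta$ when, for example, $k=\sqrt d$ and $d$ is large.

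### 3.2 Large Outputs

By Proposition 1, Multi-Greedy with batches of size $k^*$ attains $1-e^{-\gamma\beta m}$ in $m$ stages. A larger output therefore removes the factor $\log(d/k)$. The next theorem shows that the factor $1/(\gamma\beta)$ remains.

**Theorem 2.** *Fix $\gamma\le1/20$, $\beta\le1/8$, and $m\ge1$. Let $k^*\to\infty$ and $k^*\le k=o(d)$. Consider any randomized $m$-stage algorithm that makes $2^{o(k^*)}$ evaluations and outputs a set $\mathsf S$ of size at most $k$. There is a globally $(\gamma,\beta)$-weakly modular $F$ on which*

$$\mathbb E[F(\mathsf S)]\le\left(1-e^{-704\gamma\beta m}+o(1)\right)F^*.$$

In this regime, the ratio $1-\epsilon$ thus takes $\Theta\big(\frac1{\gamma\beta}\log\frac1\epsilon\big)$ stages for each fixed $\epsilon\le1/2$. We have not optimized the constants.

## 4 Multi-stage Algorithms

### 4.1 Multi-Weight

The algorithm keeps a vector $\mathbf p\ge0$ with $\|\mathbf p\|_1\le1$ and a set $\mathsf J$ of at most $h$ elements, where $1\le h<k$. A *draw* from $\mathbf p$ returns $j$ with probability $p_j$, and returns nothing with probability $1-\|\mathbf p\|_1$. Let $\mathsf R_n(\mathbf p)$ be the set obtained from $n$ independent draws, and let $K:=k-h$. The pair $(\mathbf p,\mathsf J)$ represents the feasible random solution $\mathsf R_K(\mathbf p)\cup\mathsf J$.

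The surrogate function is modular, with coefficients

$$G_j(\mathbf p,\mathsf J):=\sum_{n=0}^{K-1}\omega_n\,\mathbb E\big[F(j\mid\mathsf R_n(\mathbf p)\cup\mathsf J)\big],\qquad\omega_n:=\left(1-\frac\gamma k\right)^{K-1-n}.$$

All coefficients can be estimated by sampling in one stage.

> **Algorithm 1** Multi-Weight$(h,W,\eta,T)$
>
> 1. $p_j\leftarrow e^{-\eta}/d$ for all $j$, and $\mathsf J\leftarrow\emptyset$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp;Compute estimates $\hat G_j\ge0$ of $G_j(\mathbf p,\mathsf J)$ for all $j$.
> 4. &emsp;Choose a largest $\mathsf B\subseteq\{j\notin\mathsf J:\hat G_j>W\}$ subject to $|\mathsf J|+|\mathsf B|\le h$.
> 5. &emsp;$\mathsf J\leftarrow\mathsf J\cup\mathsf B$, and record $(\mathbf p,\mathsf J)$.
> 6. &emsp;$p_j\leftarrow p_j\exp(\eta\min\{\hat G_j,W\}/W)$ for all $j$.
> 7. &emsp;**if** $\|\mathbf p\|_1>1$ **then** $\mathbf p\leftarrow e^{-\eta}\mathbf p/\|\mathbf p\|_1$ and $\mathsf J\leftarrow\emptyset$.
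> 8. Sample solutions from every recorded pair and **return** the best one.

Line 6 truncates gains at $W$, which could discard most of the gain of $\mathsf S^*$. Lines 4 and 5 compensate by adding the truncated elements as a batch. Between two resets in Line 7, both $\mathbf p$ and $\mathsf J$ only grow. Weak supermodularity then bounds the total truncation loss by a telescoping sum.

**Theorem 3.** *Let $F$ be $(\gamma,\beta)$-weakly modular and $\epsilon,\delta\in(0,1)$. With suitable parameters, Multi-Weight finds a feasible set of value at least $(1-e^{-\gamma}-\epsilon)F^*$ with probability at least $1-\delta$ in*

$$O\!\left(\frac{\log(ed/k)}{\epsilon^3\beta}\right)$$

*stages. It evaluates only sets of size at most $k$, and their number is polynomial in $d$, $1/\gamma$, $1/\beta$, $1/\epsilon$, and $\log(1/\delta)$.*

A larger step size $\eta$ gives smaller ratios in fewer stages.

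**Theorem 4.** *Let $F$ be $(\gamma,\beta)$-weakly modular and $0<\alpha\le\gamma/100$. With suitable parameters, Multi-Weight finds a feasible set of value at least $\alpha F^*$ with probability at least $1-\delta$ in*

$$O\!\left(1+\frac\alpha{\gamma\beta}\left(1+\frac{\log(d/k)}{\log(\gamma/\alpha)}\right)\right)$$

*stages. The evaluations are bounded as in Theorem 3, with $\alpha$ in place of $\epsilon$.*

Together with Theorem 1, these results determine the trade-off between ratio and stages.

**Corollary 4.1.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$, and let $d\to\infty$. Suppose that*

$$50\beta\le\alpha\le1-e^{-\gamma}-\epsilon,\qquad k\ge\beta^{-4}\log^4d,\qquad\log(d/k)\ge4\log^2(25/\alpha).$$

*The least number of stages in which polynomially many evaluations guarantee the expected ratio $\alpha$ for $(\gamma,\beta)$-weakly modular functions is*

$$\Theta\!\left(\frac\alpha\beta\cdot\frac{\log(d/k)}{\log(25/\alpha)}\right).$$

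*The constants depend only on $\gamma$ and $\epsilon$. The same holds for globally weakly modular functions.*

### 4.2 $\ell_0$-constrained Minimization

Substituting Proposition 2 into Theorem 3 gives the following guarantee.

**Corollary 4.2.** *Let $\mathbf x^*$ minimize $l$ subject to $\|\mathbf x\|_0\le k$. In $O(\epsilon^{-3}\kappa_{2k}\log(ed/k))$ stages, Multi-Weight finds the support of a $k$-sparse $\mathbf x$ such that, with probability at least $1-\delta$,*

$$l(\mathbf x)\le l(\mathbf x^*)+\left(e^{-\mu_{2k}/\nu_{k+1,1}}+\epsilon\right)\big(l(0)-l(\mathbf x^*)\big).$$

For $l(\mathbf x)=\frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2$ with unit-norm columns, we have $\nu_{k+1,1}=1$, so the ratio is $1-e^{-\mu_{2k}}-\epsilon$. Single-stage orthogonal matching pursuit is guaranteed $\mu_{2k}/\nu_{2k}$ [18], which already improves on the ratio of [17]. Corollary 4.2 removes $\nu_{2k}$ from the ratio, at the cost of more stages.

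## 5 Conclusion

We determined how many stages are needed to attain a given ratio for weakly modular maximization. Recovering the guarantee of Greedy takes $\Theta(\beta^{-1}\log(d/k))$ stages, and Multi-Greedy has the optimal rate when large outputs are allowed and the ratios are small.

Corollary 4.1 does not settle the dependence on $\gamma$ and $\epsilon$, nor the case of small $k$. Multi-Weight also makes many more evaluations than Multi-Greedy, and we have not tested it experimentally. Reducing this number is a natural next step.

# Appendix

Sections A and B prove the two hardness results. Section C proves the guarantees of Multi-Weight. Auxiliary notation is local to each section.

## A Main Hardness Result

**Construction of $F$.** Set

$$a:=\frac\alpha{25},\qquad\lambda:=2\beta,\qquad q:=\frac\lambda a\le1,\qquad T:=m+1,\qquad\Delta:=\frac{\lambda k}{m+2}.$$

Form the planted set $\mathsf P$ by including each element independently with probability $k/(2d)$. Given $\mathsf P$, form $\mathsf A_1,\dots,\mathsf A_T$ by including $j$ in $\mathsf A_t$ with probability $q$ if $j\in\mathsf P$, and with probability $\lambda$ otherwise. These choices are independent over all $j$ and $t$.

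Let $\mathsf A_0:=\emptyset$, $z_0(\mathsf S):=k$, and $z_t(\mathsf S):=|\mathsf S\cap\mathsf A_t|+t\Delta$ for $t\in[T]$. With $\mathbf u$ uniform on $[0,\Delta/2]^{T+1}$, define

$$\phi_{\mathbf u}(\mathsf S):=\min_{0\le t\le T}\big(z_t(\mathsf S)+u_t\big),\qquad F(\mathsf S):=\lambda|\mathsf S|+\mathbb E_{\mathbf u}[\phi_{\mathbf u}(\mathsf S)]-\frac{5\Delta}4.$$

The function is monotone. Since $\phi_{\mathbf u}(\emptyset)=\Delta+u_1$, we have $F(\emptyset)=0$.

**Lemma A1.** *Every realization of $F$ is globally $(\gamma,\beta)$-weakly modular.*

*Proof.* Fix disjoint $\mathsf L$ and $\mathsf S$. Adding a new element to any set increases $F$ by an amount in $[\lambda,1+\lambda]$. Hence

$$F(\mathsf S\mid\mathsf L)\ge\lambda|\mathsf S|\ge\frac\lambda{1+\lambda}\sum_{j\in\mathsf S}F(j\mid\mathsf L)\ge\beta\sum_{j\in\mathsf S}F(j\mid\mathsf L).$$

For the other inequality, let $y_t:=z_t(\mathsf L)+u_t$. Suppose that the smallest value $y_{t^*}$ is at least $1$ below all the others. Then $\phi_{\mathbf u}(j\mid\mathsf L)=\mathbf 1[j\in\mathsf A_{t^*}]$ for $j\in\mathsf S$, and so

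$$\sum_{j\in\mathsf S}\phi_{\mathbf u}(j\mid\mathsf L)=|\mathsf S\cap\mathsf A_{t^*}|\ge\phi_{\mathbf u}(\mathsf S\mid\mathsf L).$$

Otherwise, some $y_t$ lies in the unit interval ending at $\min_{s\ne t}y_s$. Conditioning on the other coordinates for each $t$ shows that this has probability at most

$$\frac{2(T+1)}\Delta=\frac{2(m+2)^2}{\lambda k}\le(1-\gamma)\lambda.$$

In this case we use $\sum_j\phi_{\mathbf u}(j\mid\mathsf L)\ge0\ge\phi_{\mathbf u}(\mathsf S\mid\mathsf L)-|\mathsf S|$. Taking expectations gives

$$\sum_{j\in\mathsf S}F(j\mid\mathsf L)\ge F(\mathsf S\mid\mathsf L)-(1-\gamma)\lambda|\mathsf S|\ge\gamma F(\mathsf S\mid\mathsf L).\qquad\square$$

For $t\in[T]$, define $F_t$ in the same way as $F$, with the minimum restricted to the indices $0,\dots,t$. It depends only on $\mathsf A_1,\dots,\mathsf A_t$. The assumption on $k$ gives

$$\epsilon_0:=2\exp\left(-\frac{\Delta^2}{144k}\right)=2\exp\left(-\frac{\beta^2k}{36(m+2)^2}\right)\le\frac\alpha{100mQ}.$$

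**Lemma A2.** *Condition on $\mathsf P,\mathsf A_1,\dots,\mathsf A_{t-1}$, and fix any $\mathsf S\subseteq[d]$. Then $F(\mathsf S)=F_t(\mathsf S)$ with probability at least $1-T\epsilon_0$.*

*Proof.* For $s\ge t$, each count $X_s:=|\mathsf S\cap\mathsf A_s|$ is a sum of independent Bernoulli variables. All these counts have the same mean $\bar X=q|\mathsf S\cap\mathsf P|+\lambda|\mathsf S\setminus\mathsf P|$.

If $\bar X\le4k$, Bernstein's inequality gives

$$\Pr\big[|X_s-\bar X|>\Delta/4\big]\le2\exp\left(-\frac{(\Delta/4)^2}{8k+\Delta/6}\right)\le\epsilon_0.\tag{A1}$$

When none of these deviations occurs, every $s>t$ satisfies $z_s(\mathsf S)\ge z_t(\mathsf S)+\Delta/2$.

If $\bar X>4k$, the Chernoff bound gives $\Pr[X_s<2k]\le e^{-k/2}\le\epsilon_0$. When none of these events occurs, every $s>t$ satisfies $z_s(\mathsf S)\ge z_0(\mathsf S)+\Delta/2$.

In both cases, dropping the indices $s>t$ leaves the minimum unchanged for every $\mathbf u$. $\square$

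**Lemma A3.** *Let $\hat{\mathsf S}$ be a set of size at most $k$ determined by $\mathsf A_1,\dots,\mathsf A_m$ and independent random bits. Then $\mathbb E[F(\hat{\mathsf S})]\le4.5\lambda k$.*

*Proof.* Let $N_j$ be the number of sets among $\mathsf A_1,\dots,\mathsf A_m$ that contain $j$. The elements are independent, so Bayes' rule gives

$$\Pr[j\in\mathsf P\mid\mathsf A_1,\dots,\mathsf A_m]\le\frac kd\left(\frac q\lambda\right)^{N_j}\left(\frac{1-q}{1-\lambda}\right)^{m-N_j}\le\frac kd\,a^{-N_j}.$$

Set $n_0:=\log(d/k)/(2\log(1/a))$. If $N_j\le n_0$, this probability is at most $\sqrt{k/d}\le a$.

The assumptions of the theorem give $mq\le n_0/4$ and $n_0\ge2\log(1/a)$. By Markov's inequality applied to $e^{N_j}$,

$$\Pr[N_j>n_0\mid j\in\mathsf P]\le e^{(e-1)mq-n_0}\le e^{-n_0/2}\le a.$$

Splitting the elements according to whether $N_j\le n_0$, we obtain

$$\mathbb E|\hat{\mathsf S}\cap\mathsf P|\le ak+a\,\mathbb E|\mathsf P|=1.5ak.$$

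Given $\mathsf P$, the set $\mathsf A_T$ is independent of $\hat{\mathsf S}$. Hence $\mathbb E|\hat{\mathsf S}\cap\mathsf A_T|\le\lambda k+1.5qak=2.5\lambda k$. Finally, bounding the minimum by its last term and using $(T+1)\Delta=\lambda k$ gives $F(\hat{\mathsf S})\le2\lambda k+|\hat{\mathsf S}\cap\mathsf A_T|$. $\square$

**Proof of Theorem 1.** Consider a simulated run in which stage $t$ is answered by $F_t$. Its queries in stage $t$ depend only on $\mathsf A_1,\dots,\mathsf A_{t-1}$ and the random bits. By Lemma A2, it coincides with the real run except with probability $QT\epsilon_0$. Lemma A3 applies to its output $\hat{\mathsf S}$.

By the Chernoff bound, $k/4\le|\mathsf P|\le k$ except with probability $2e^{-k/16}\le\epsilon_0$. Given this, (A1) shows that $|\mathsf P\cap\mathsf A_t|\ge qk/4-\Delta/4$ for all $t\in[T]$, except with probability $T\epsilon_0$. Then $\phi_{\mathbf u}(\mathsf P)\ge qk/4$ for every $\mathbf u$, and so

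$$F^*\ge F(\mathsf P)\ge qk/4-\lambda k\ge qk/5.$$

The exceptional events have total probability at most $T(Q+2)\epsilon_0\le6mQ\epsilon_0\le0.06\alpha$. Since $F(\mathsf S)\le F^*$ always holds,

$$\mathbb E\left[\frac{F(\mathsf S)}{F^*}\right]\le\frac{4.5\lambda k}{qk/5}+0.06\alpha=0.96\alpha.$$

Some realization of $F$ therefore has expected ratio below $\alpha$. By Lemma A1, it belongs to the required class. $\square$

## B Hardness with Large Outputs

**Construction of $F$.** Set

$$q:=\left\lfloor\frac1{8\beta}\right\rfloor,\qquad\theta:=\frac{20\gamma}q,\qquad T:=m+1,\qquad n:=\left\lfloor\frac{k^*}T\right\rfloor.$$

Then $\theta q\le1$ and $\theta\le320\gamma\beta$. Choose disjoint sets $\mathsf O_1,\dots,\mathsf O_T$ of size $n$ uniformly at random, and define

$$r_i(\mathsf S):=4q+|\mathsf O_i\setminus\mathsf S|,\qquad u_i(\mathsf S):=\left(\frac{r_i(\mathsf S)}{4q+n}\right)^q.$$

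For $\mathbf u\in[0,1]^T$, let $U_{T+1}:=0$ and $U_i:=\Gamma(u_i,U_{i+1})$, where

$$\Gamma(u,v):=\frac{2u+1-(1-2u)_+(1-v)}3.$$

Write $U(\mathbf u):=U_1$. Note that $U_i$ does not depend on $U_{i+1}$ when $u_i\ge1/2$. Finally, let $\zeta:=1/\sqrt{kd}$ and $\chi(s):=(1-\zeta s/2)_+$, and define

$$H(\mathsf S):=1-U(\mathbf u(\mathsf S))^\theta,\qquad F(\mathsf S):=\zeta|\mathsf S|+\chi(|\mathsf S|)H(\mathsf S).$$

**Lemma A4.** *Both $H$ and $F$ are monotone, normalized, and globally $(\gamma,\beta)$-weakly modular.*

*Proof.* The map $\Gamma$ sends $[0,1]^2$ into $[0,1]$. Its slope in $u$ lies in $[2/3,4/3]$, and it is affine in $v$ with slope $(1-2u)_+/3$. Let

$$w_i(\mathbf u):=\prod_{s<i}\frac{(1-2u_s)_+}3.$$

For $\mathbf u'\le\mathbf u$, change the second argument of $\Gamma$ first at each level of the recursion. This gives

$$\frac23\sum_iw_i(\mathbf u)(u_i-u_i')\le U(\mathbf u)-U(\mathbf u')\le\frac43\sum_iw_i(\mathbf u)(u_i-u_i').\tag{A2}$$

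We have $U(0)=0$ and $U(1,\dots,1)=1$. Thus $H$ is monotone and normalized, with values in $[0,1]$.

Fix disjoint $\mathsf L,\mathsf S$, and let $\mathbf u:=\mathbf u(\mathsf L)$ and $\mathbf u':=\mathbf u(\mathsf L\cup\mathsf S)$. Define

$$\pi_i:=\frac{w_i(\mathbf u)u_i}{\sum_sw_s(\mathbf u)u_s},\qquad\sigma_i:=1-\frac{|\mathsf S\cap\mathsf O_i|}{r_i(\mathsf L)},\qquad A(\mathsf S):=\sum_i\pi_i(1-\sigma_i).$$

Then $u_i'=\sigma_i^qu_i$, and $A$ is modular in $\mathsf S$. With $D:=U(\mathbf u)^\theta$ and $y:=U(\mathbf u')/U(\mathbf u)$, we have $H(\mathsf S\mid\mathsf L)=D(1-y^\theta)$.

Apply (A2) to the pairs $(\mathbf u,\mathbf u')$, $(\mathbf u,0)$, and $(\mathbf u',0)$. Using $w_i(\mathbf u')\ge w_i(\mathbf u)$ and Jensen's inequality, we obtain

$$\frac12\sum_i\pi_i(1-\sigma_i^q)\le1-y\le2qA(\mathsf S),\qquad y\ge\frac12\sum_i\pi_i\sigma_i^q\ge\frac12\big(1-A(\mathsf S)\big)^q.\tag{A3}$$

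For a lower bound on $1-y^\theta$, we use $1-y^\theta\ge\theta(1-y)\ge\theta A(\mathsf S)/2$. For an upper bound there are two cases.

*Case 1: $qA(\mathsf S)\le1/4$.* Then $y\ge1/2$, so $1-y^\theta\le\theta\log(1/y)\le2\theta(1-y)\le4\theta qA(\mathsf S)$.

*Case 2: $qA(\mathsf S)>1/4$.* Then $y^\theta\ge2^{-\theta}(1-A(\mathsf S))^{\theta q}\ge(1-\theta)(1-A(\mathsf S))$. Hence $1-y^\theta\le1/q+A(\mathsf S)\le5A(\mathsf S)$.

In both cases,

$$\tfrac12\theta DA(\mathsf S)\le H(\mathsf S\mid\mathsf L)\le5DA(\mathsf S).\tag{A4}$$

A singleton $j\in\mathsf O_i\setminus\mathsf L$ has $A(j)=\pi_i/r_i(\mathsf L)\le1/(4q)$, so it falls under Case 1. It also satisfies $1-\sigma_i^q\ge1-e^{-q/r_i(\mathsf L)}\ge q/(2r_i(\mathsf L))$. By (A3) and Case 1,

$$\tfrac14\theta qDA(j)\le H(j\mid\mathsf L)\le4\theta qDA(j).$$

This also holds for $j\notin\bigcup_i\mathsf O_i$, where all terms vanish. Summing over $j\in\mathsf S$ and comparing with (A4) proves (4) for $H$, with ratios $\theta q/20=\gamma$ and $1/(8q)\ge\beta$.

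For $F$, we have

$$F(\mathsf S\mid\mathsf L)-\chi(|\mathsf L|)H(\mathsf S\mid\mathsf L)=\zeta|\mathsf S|-\big(\chi(|\mathsf L|)-\chi(|\mathsf L|+|\mathsf S|)\big)H(\mathsf L\cup\mathsf S).$$

The right side lies in $[\zeta|\mathsf S|/2,\ \zeta|\mathsf S|]$, so $F$ is monotone. Applying this to $\mathsf S$ and to its singletons proves (4) for $F$, because $\gamma,\beta\le1/2$. $\square$

**Proof of Theorem 2.** Let $\mathsf O:=\bigcup_i\mathsf O_i$. As $n\to\infty$, every $u_i(\mathsf O)$ tends to $0$. Hence $F^*\ge F(\mathsf O)\ge H(\mathsf O)=1-o(1)$.

Define $F_t$ by stopping the recursion with $U_{t+1}:=0$. It depends only on $\mathsf O_1,\dots,\mathsf O_t$. We have $F(\mathsf S)=F_t(\mathsf S)$ in each of two situations:

- If $|\mathsf S|\ge2/\zeta$, then $\chi(|\mathsf S|)=0$.
- If $|\mathsf S\cap\mathsf O_t|\le n/(2q)$, then $u_t(\mathsf S)\ge(1-\frac1{2q})^q\ge1/2$.

Given the earlier sets, $\mathsf O_t$ is a uniform $n$-subset of at least $d-k^*$ elements. A fixed $\mathsf S$ with $|\mathsf S|<2/\zeta=o(d)$ therefore has $\mathbb E|\mathsf S\cap\mathsf O_t|\le n/(4q)$ for large $d$. Hoeffding's inequality for sampling without replacement gives

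$$\Pr\big[|\mathsf S\cap\mathsf O_t|>n/(2q)\big]\le e^{-n/(8q^2)}=2^{-\Omega(k^*)}.$$

Simulate the algorithm by answering stage $t$ with $F_t$. Its queries in stage $t$ depend only on the earlier sets and the random bits, and its output depends only on $\mathsf O_1,\dots,\mathsf O_m$ and the random bits. By a union bound, with probability $1-o(1)$ the simulation equals the real run and the output satisfies $u_T(\mathsf S)\ge1/2$. In that event,

$$U(\mathbf u(\mathsf S))\ge U(0,\dots,0,\tfrac12)=\tfrac23\cdot3^{-m}\ge3^{-2m},$$

and so

$$F(\mathsf S)\le\zeta k+1-3^{-2\theta m}\le1-e^{-704\gamma\beta m}+o(1).$$

Outside that event, $F(\mathsf S)\le1+o(1)$. Averaging over $F$ proves the theorem. $\square$

## C Multi-stage Algorithms

Define

$$f_n(\mathbf p,\mathsf J):=\mathbb E\big[F(\mathsf R_n(\mathbf p)\cup\mathsf J)\big],\qquad\rho:=1-\left(1-\frac\gamma k\right)^K.$$

The value $f_n(\mathbf p,\mathsf J)$ is nondecreasing in $n$ and $\mathsf J$. It is also nondecreasing in $\mathbf p$. Indeed, if $\mathbf p\le\mathbf p'$, a draw from $\mathbf p'$ becomes a draw from $\mathbf p$ when the outcome $j$ is discarded with probability $1-p_j/p_j'$.

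**Lemma A5.** *If $\|\mathbf p\|_1\le1$ and $|\mathsf J|\le h$, then $G=G(\mathbf p,\mathsf J)$ and $f_n=f_n(\mathbf p,\mathsf J)$ satisfy*

$$\langle\mathbf p,G\rangle\le f_K\qquad\text{and}\qquad\frac1kG(\mathsf S^*)\ge\langle\mathbf p,G\rangle+\rho F^*-f_K.$$

*Proof.* Conditioning on the first $n$ draws gives

$$f_{n+1}-f_n=\sum_jp_j\,\mathbb E\big[F(j\mid\mathsf R_n(\mathbf p)\cup\mathsf J)\big].$$

Thus $\langle\mathbf p,G\rangle=\sum_{n<K}\omega_n(f_{n+1}-f_n)\le f_K$.

By weak submodularity and monotonicity,

$$\frac1kG(\mathsf S^*)\ge\frac\gamma k\sum_{n<K}\omega_n(F^*-f_n)=\rho F^*-\frac\gamma k\sum_{n<K}\omega_nf_n.$$

Let $\omega_{-1}:=(1-\gamma/k)^K$, so that $\omega_{n-1}=(1-\gamma/k)\omega_n$ for all $0\le n<K$. Then

$$\langle\mathbf p,G\rangle+\frac\gamma k\sum_{n<K}\omega_nf_n=\sum_{n<K}(\omega_nf_{n+1}-\omega_{n-1}f_n)=f_K-\omega_{-1}f_0\le f_K.$$

Combining the last two displays proves the second inequality. $\square$

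Let $(\mathbf p^t,\mathsf J^t)$ be the state at the start of iteration $t$. Let $G^t$ and $\mathsf B^t$ be the surrogate and the batch of that iteration. We always have $e^{-\eta}\le\|\mathbf p^t\|_1\le1$. The best expected value of a recorded pair is

$$M:=\max_{t\in[T]}f_K(\mathbf p^t,\mathsf J^t\cup\mathsf B^t)\le F^*.$$

The resets in Line 7 divide the iterations into *phases*. Each phase starts with $\mathsf J=\emptyset$ and $\|\mathbf p\|_1=e^{-\eta}$.

**Lemma A6.** *The sum of $G^t(\mathsf B^t)$ over one phase is at most $kM/\beta$.*

*Proof.* Let $\Psi(\mathbf p,\mathsf J):=\sum_{n<K}\omega_nf_n(\mathbf p,\mathsf J)$. Apply weak supermodularity to $\mathsf L=\mathsf R_n(\mathbf p^t)\cup\mathsf J^t$ and $\mathsf B^t\setminus\mathsf L$. Taking expectations and summing over $n$ gives

$$\beta\,G^t(\mathsf B^t)\le\Psi(\mathbf p^t,\mathsf J^t\cup\mathsf B^t)-\Psi(\mathbf p^t,\mathsf J^t).$$

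Within a phase, $\mathbf p^{t+1}\ge\mathbf p^t$ and $\mathsf J^{t+1}=\mathsf J^t\cup\mathsf B^t$. Hence $\Psi(\mathbf p^{t+1},\mathsf J^{t+1})\ge\Psi(\mathbf p^t,\mathsf J^t\cup\mathsf B^t)$. The right sides therefore sum to at most the value of $\Psi$ at the last recorded pair of the phase, which is at most $KM$. $\square$

**Lemma A7.** *Suppose that $G_j^t-\xi\le\hat G_j^t\le G_j^t$ for all $j$ and $t$. Then either $M\ge\beta Wh/k$, or*

$$\rho F^*\le e^{2\eta}M\left(1+\frac M{\beta W}\right)+\xi+\frac1T\left(\frac{W\log(d/k)}\eta+\frac M\beta\right).\tag{A5}$$

*Proof.* Every $j\in\mathsf B^t$ has $G_j^t>W$. If $|\mathsf J|$ ever reaches $h$, Lemma A6 gives $hW\le kM/\beta$, which is the first alternative.

Otherwise, each $\mathsf B^t$ contains every $j$ with $\hat G_j^t>W$; note that $\hat G_j^t=0$ for $j\in\mathsf J^t$. Put $\bar G_j^t:=\min\{\hat G_j^t,W\}$ and $x_t:=\langle\mathbf p^t,G^t\rangle$. Lemma A5 gives $x_t\le M$ and

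$$\frac1k\bar G^t(\mathsf S^*)\ge\frac{G^t(\mathsf S^*)-G^t(\mathsf B^t)}k-\xi\ge x_t+\rho F^*-M-\xi-\frac{G^t(\mathsf B^t)}k.\tag{A6}$$

Let $\ell_t\ge0$ be the increase of $\log\|\mathbf p\|_1$ in Line 6. Since $e^{\eta y}\le1+\eta e^\eta y$ for $y\in[0,1]$,

$$\ell_t\le\frac{\eta e^\eta\langle\mathbf p^t,\bar G^t\rangle}{W\|\mathbf p^t\|_1}\le\frac{\eta e^{2\eta}x_t}W.\tag{A7}$$

The values $\ell_t$ sum to more than $\eta$ over any phase that ends with a reset. There are thus at most $1+e^{2\eta}TM/W$ phases, and Lemma A6 gives

$$\frac1k\sum_{t=1}^TG^t(\mathsf B^t)\le\frac M\beta\left(1+\frac{e^{2\eta}TM}W\right).\tag{A8}$$

Now let $w_j:=\exp(\frac\eta W\sum_t\bar G_j^t)$. Rescaling does not change $\mathbf p/\|\mathbf p\|_1$, so $\sum_jw_j=d\exp(\sum_t\ell_t)$. By Jensen's inequality,

$$\sum_jw_j\ge\sum_{j\in\mathsf S^*}w_j\ge k\exp\left(\frac\eta{Wk}\sum_t\bar G^t(\mathsf S^*)\right).$$

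Taking logarithms and using (A7), we obtain

$$\frac1k\sum_{t=1}^T\bar G^t(\mathsf S^*)\le\frac{W\log(d/k)}\eta+e^{2\eta}\sum_{t=1}^Tx_t.\tag{A9}$$

Sum (A6) over $t$, substitute (A8) and (A9), and use $(e^{2\eta}-1)x_t\le(e^{2\eta}-1)M$. Dividing by $T$ gives (A5). $\square$

**Scaling and sampling.** One initial stage computes $v:=\max_jF(j)$. Weak submodularity gives $v\le F^*\le kv/\gamma$, so we may assume $v>0$. We run Algorithm 1 in parallel for

$$V=2^iv,\qquad0\le i\le\lceil\log_2(k/\gamma)\rceil,$$

and return the best output. It suffices to analyze a run with $F^*\le V\le2F^*$.

Given an accuracy $\tau\in(0,1)$, set $\xi:=\tau V/2$, so that $\tau F^*/2\le\xi\le\tau F^*$. One sequence of draws gives, for each $j$, the unbiased estimate $\sum_{n<K}\omega_nF(j\mid\mathsf R_n\cup\mathsf J)$ of $G_j$. It uses only sets of size at most $k$ and lies in $[0,kF^*]$. Let $\hat G_j$ be the average of $N$ independent copies, decreased by $\xi/2$ and truncated at zero. In Line 8, draw $N$ solutions from each recorded pair.

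Take $N=O(k^2\tau^{-2}\log(2dT/\delta))$. By Hoeffding's inequality and a union bound, the following hold together with probability at least $1-\delta$:

- All estimates satisfy the hypothesis of Lemma A7.
- The average value of the solutions drawn from the best recorded pair is at least $M-\xi$. In particular, the output has value at least $M-\xi$.

We assume both below. The procedure has $T+2$ stages and makes $O(dkNT\log(2k/\gamma))$ evaluations.

**Proof of Theorem 3.** By rescaling $\epsilon$, it suffices to prove the ratio $1-e^{-\gamma}-8\epsilon$ for $\epsilon\le1/10$. If $k<1/\epsilon$, we run Greedy instead, which attains $1-e^{-\gamma}$ in $k$ stages [7]. Otherwise, set

$$h=\lceil\epsilon k\rceil,\qquad W=\frac V{\epsilon\beta},\qquad\eta=\tau=\epsilon,\qquad T=\left\lceil\frac{2\log(d/k)}{\epsilon^3\beta}+\frac1{\epsilon\beta}\right\rceil.$$

Since $h\le2\epsilon k$, we have $\rho\ge1-e^{-\gamma(1-2\epsilon)}\ge1-e^{-\gamma}-2\epsilon$.

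The first alternative of Lemma A7 gives $M\ge F^*$. In the second alternative, $M/(\beta W)\le\epsilon$, and each of the last two terms of (A5) is at most $\epsilon F^*$. Hence $\rho F^*\le e^{3\epsilon}M+2\epsilon F^*$.

In both cases $M\ge(\rho-5\epsilon)F^*$. The output therefore has value at least $M-\epsilon F^*\ge(1-e^{-\gamma}-8\epsilon)F^*$. $\square$

**Proof of Theorem 4.** If $k=1$, the initial stage solves the problem. Otherwise, set $\tau=\alpha$ and

$$h=\left\lfloor\frac k2\right\rfloor,\qquad W=\frac{6\alpha V}\beta,\qquad\eta=\frac12\log\frac\gamma{32\alpha},\qquad T=\left\lceil\frac{12\alpha}{\gamma\beta}\left(1+\frac{6\log(d/k)}\eta\right)\right\rceil.$$

Then $h\ge k/3$ and $\rho\ge1-e^{-\gamma/2}\ge\gamma/3$. Since $\alpha\le\gamma/100$, we have $\eta=\Theta(\log(\gamma/\alpha))$, so $T$ has the stated order.

Suppose that $M<2\alpha F^*$. The first alternative of Lemma A7 fails because $\beta Wh/k\ge2\alpha V$. We also have $M/(\beta W)\le1/3$. Dividing (A5) by $F^*$ gives

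$$\frac\gamma3<\frac\gamma{32\alpha}\cdot2\alpha\cdot\frac43+\alpha+\frac{2\alpha}{\beta T}\left(\frac{6\log(d/k)}\eta+1\right)\le\frac\gamma{12}+\frac\gamma{100}+\frac\gamma6,$$

which is false. Hence $M\ge2\alpha F^*$, and the output has value at least $M-\xi\ge\alpha F^*$. $\square$

**Proof of Corollary 4.1.** The assumptions give $1/\alpha\le1/\beta\le d$, so Theorems 3 and 4 use polynomially many evaluations.

For the upper bound, first suppose $\alpha\le\gamma/200$. Apply Theorem 4 with target ratio $2\alpha$ and $\delta=1/2$. For fixed $\gamma$, we have $\log(\gamma/(2\alpha))=\Theta(\log(25/\alpha))$. The additive terms are absorbed because $\alpha\ge\beta$ and $\log(d/k)\ge\log(25/\alpha)$. If $\alpha>\gamma/200$, then $\alpha=\Theta(1)$, and we apply Theorem 3 with error $\epsilon/2$ and $\delta=\epsilon/2$.

For the lower bound, let $m$ be any positive integer satisfying the bound on $m$ in Theorem 1, and let $Q$ be polynomial in $d$. Then $m\le\beta^{-1}\log d$, so the lower bound required of $k$ in Theorem 1 is $O(\beta^{-4}\log^3d)$. It holds for all large $d$, and Theorem 1 applies. $\square$
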